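\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs,parskip,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\erf}{\operatorname{erf}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tBT}{\tau_{\textsc{bt}}}
\newcommand{\tSZT}{\tau_{\textsc{szt}}}
\newcommand{\tREV}{\tau_{\textsc{rev}}}

\begin{document}

\title{Leaving the Dead Zone: A Corrected\\ Escape-Time Theorem for Signed-Zero Ternary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Signed-Zero Ternary (SZT) quantization has been claimed to release weights from the
dead zone exponentially faster than balanced ternary. However, the theorem making this
claim is false, so no proof of it at full strength can be given. We refute it and prove
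the correct statement in a few lines: in the original model the two escape times are
equal. We also examine two possible repairs. With a nonzero mean gradient the speed-up
is always less than $2$, and this constant is sharp. Reversing the restoring force on
one side of zero does give an exponential speed-up, but requires a different update rule.
\end{abstract}

\section{Introduction}

A ternary quantizer sends every weight in an interval $[-\Delta,\Delta]$, the
``dead zone,'' to zero. Uhlmann \cite{uhlmann} proposed storing the sign of such a weight
in the spare 2-bit code word and using that sign during back-propagation. We take the
main theorem of that paper to be its dead-zone escape theorem (Theorem~3.14), which
asserts an exponential advantage for this Signed-Zero Ternary (SZT) scheme over balanced
ternary (BT).

Our aim was a simpler proof of that theorem. {\em We do not give one, because the
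theorem is false.} We give instead a refutation and a corrected theorem, both with short
and complete proofs. The only other result labeled as a theorem in \cite{uhlmann}, the
bias and variance bound (Theorem~3.8), is also false, and we refute it as well.

\subsection{Motivation: why the model must be revisited}

The SZT escape time in \cite[App.~C.2]{uhlmann} is based on the drift
$-\kappa\sgn(w)|w|$, and the BT escape time on the drift $-\kappa w$. These are the same
function. That observation disposes of the claimed speed-up, but one might suspect a
misprint and hope that the intended model behaves as claimed. We therefore also analyze
the two natural places where the stored sign could act: on the loss gradient alone, or
on the entire increment.

\subsection{Related work}

Mean exit times of scalar diffusions go back to Pontryagin, Andronov and Vitt
\cite{pav}. The closest reference is Grebenkov's review \cite[Sec.~2.5]{grebenkov}. It
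contains the general exit formula, the Ornstein--Uhlenbeck (OU) integral and asymptotic
of our Theorem~\ref{thm:main}, and the asymptotic factor of two between escape through
one endpoint and escape through both. Logarithmic escape from a repulsive OU potential
is also known; see C\'erou et al.\ \cite[Thm.~3.3]{cerou}. We claim no novelty for these
facts or for the textbook method of applying It\^o's formula to a test function.

The straight-through estimator (STE) is described in \cite{bengio}. Signed zeros also
appear in the ``minima reactivation'' of Huang et al.\ \cite{tequila}, but there they
alter the forward pass, so our results do not apply to that method. We know of no
earlier correction of \cite{uhlmann}, nor of an earlier statement of the non-asymptotic
inequality in Theorem~\ref{thm:two}.

Section~\ref{sec:setup} recalls the update rules and the claimed theorem.
Section~\ref{sec:results} gives the results, with the two longer proofs placed in the
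appendices. Section~\ref{sec:disc} considers the consequences for other claims about SZT.

\paragraph{Scope of analysis.}
As in \cite{uhlmann}, the escape results concern diffusion models of a single weight
with a fixed threshold. They are exact statements about those models and make no claim
about the accuracy of trained networks. The only outside tools are standard stochastic
calculus \cite{ry}.

\section{The Two Update Rules and the Claimed Theorem}
\label{sec:setup}

\subsection{Straight-through estimators in the dead zone}

Both schemes decode a latent weight with $|w|\leq\Delta$ to $0$. If $g$ is the gradient
of the loss with respect to the decoded weight, the optimizer receives
\begin{equation}
\label{eq:ste}
   \widehat g ~=~ h(w)\,g, \qquad
   h(w) ~=~ \begin{cases} 1 & \text{for BT},\\ \sgn(w) & \text{for SZT}. \end{cases}
\end{equation}
The SZT encoder is left undefined at $w=0$ in \cite{uhlmann}; we set $\sgn(0)=1$.
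The BT rule is that of \cite[App.~H]{uhlmann}. Lemma~3.11 of the same paper instead takes
$\widehat g=0$ for BT. Under that convention a weight started at zero never moves, so it
cannot be the convention of the escape theorem.

\subsection{Statement of the claim}

Fix $\kappa,\sigma,\Delta>0$. For a process with $W_0=0$, let
$\tau=\inf\{t:|W_t|\geq\Delta\}$. With $\lambda=\kappa\Delta/\sigma$, Theorem~3.14 of
\cite{uhlmann} asserts that
\begin{align}
   \E[\tBT] &~=~ \frac{\sqrt\pi}{2\kappa}\,
        \frac{e^{\lambda^2}\erf(\lambda)-\lambda\sqrt\pi}{\lambda}, \label{eq:c1}\\
   \E[\tSZT] &~=~ \frac1\kappa, \label{eq:c2}\\
   \frac{\E[\tBT]}{\E[\tSZT]} &~=~ \frac{\sqrt\pi}{2\lambda}\,e^{\lambda^2}, \label{eq:c3}
\end{align}
under the following model.

\begin{assumption}[Original model {\cite[App.~C]{uhlmann}}]
\label{ass:orig}
For a standard Brownian motion $B$,
\begin{align*}
   \text{(BT)}\quad & dW_t ~=~ -\kappa W_t\,dt+\sigma\,dB_t,\\
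   \text{(SZT)}\quad & dW_t ~=~ -\kappa\sgn(W_t)\,|W_t|\,dt+\sigma\,dB_t.
\end{align*}
\end{assumption}

\subsection{Normalization}

In all proofs we use $X_t=(\sqrt\kappa/\sigma)\,W_{t/\kappa}$, which reduces to the case
$\kappa=\sigma=1$. The process $X$ leaves $(-\ell,\ell)$ at time $\theta$, where
\begin{equation}
   \ell ~=~ \frac{\sqrt\kappa\,\Delta}{\sigma}, \qquad \theta ~=~ \kappa\tau .
\end{equation}
The dimensionless threshold is thus $\ell$ rather than $\lambda$.

Equations with noise term $\sgn(W_t)\,dB_t$ are understood in the weak sense. By
L\'evy's characterization, a continuous local martingale started at $0$ with quadratic
variation $t$ is a Brownian motion. Hence $\int_0^t\sgn(W)\,dB$ is one, and the sign can
be dropped from the noise term.

\section{Analytical Results}
\label{sec:results}

\subsection{Refutation: the three identities}

\begin{proposition}[The claimed theorem is false]
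\label{prop:false}
\leavevmode
\begin{enumerate}
\item There is no $\lambda>0$ for which \eqref{eq:c1}--\eqref{eq:c3} all hold.
\item The right side of \eqref{eq:c1} is negative for $0<\lambda\leq\frac12$.
\item For any fixed continuous process started at $0$, \eqref{eq:c2} holds for at most
      one value of $\Delta$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Since $\erf(\lambda)<1$, the quotient of \eqref{eq:c1} by \eqref{eq:c2} is strictly
less than \eqref{eq:c3}.

(2) Since $\erf(\lambda)\leq2\lambda/\sqrt\pi$, we have
$e^{\lambda^2}\erf(\lambda)-\lambda\sqrt\pi\leq\lambda(2e^{\lambda^2}-\pi)/\sqrt\pi$,
and $2e^{1/4}<8/3<\pi$.

(3) A continuous path reaches a smaller threshold strictly before a larger one, so the
two exit times cannot have the same finite mean.
\end{proof}

Part (2) includes the values $\Delta=\sigma$, $\kappa=0.1$ mentioned in \cite{uhlmann}.
The proposition does not use Assumption~\ref{ass:orig}, so no change of model can restore
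the statement as written.

\subsection{The corrected theorem}

\begin{theorem}[Escape time in the original model]
\label{thm:main}
Under Assumption~\ref{ass:orig}, $\tBT$ and $\tSZT$ have the same distribution, and
\begin{equation}
\label{eq:main}
   \boxed{~\E[\tBT] ~=~ \E[\tSZT] ~=~
      \frac{\sqrt\pi}{\kappa}\int_0^{\ell}e^{y^2}\erf(y)\,dy.~}
\end{equation}
As $\ell\to\infty$, this value is asymptotic to $\sqrt\pi\,e^{\ell^2}/(2\kappa\ell)$.
\end{theorem}

\begin{proof}
Because $\sgn(w)|w|=w$, both processes solve the same linear equation, which normalizes
to $dX_t=-X_t\,dt+dB_t$. The even function
$u(x)=\sqrt\pi\int_0^x e^{y^2}\erf(y)\,dy$ satisfies $\frac12u''-xu'=1$ and $u(0)=0$.
As $u'$ is bounded on $[-\ell,\ell]$, It\^o's formula gives
\begin{equation}
   \E[t\wedge\theta] ~=~ \E[u(X_{t\wedge\theta})] ~\leq~ u(\ell).
\end{equation}
Thus $\theta$ is almost surely finite, and letting $t\to\infty$ gives
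$\E[\theta]=u(\ell)$. The asymptotic follows from l'H\^opital's rule.
\end{proof}

The right side of \eqref{eq:c3}, with $\ell$ in place of $\lambda$, is therefore the
asymptotic value of $\kappa\,\E[\tau]$ for {\em both} schemes. Their ratio is exactly $1$.

\subsection{First repair: the sign acts on the loss gradient}

With the other weights held fixed, the forward pass is the same for every $w$ in the
dead zone, and so is the distribution of $g$. The loss gradient can then supply a
constant drift and noise, but not the term $-\kappa w$. That term must come from
elsewhere, e.g., from weight decay, which \eqref{eq:ste} does not multiply by the sign.
This motivates the following model.

\begin{assumption}[Signed gradient]
\label{ass:grad}
For some $\mu\in\mathbb R$, and with $h$ as in \eqref{eq:ste},
\begin{equation}
   dW_t ~=~ -\kappa W_t\,dt+h(W_t)\,(\mu\,dt+\sigma\,dB_t).
\end{equation}
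We write $m=\mu/(\sigma\sqrt\kappa)$ for the normalized drift.
\end{assumption}

The case $\mu=0$ has the same law as Assumption~\ref{ass:orig}.

\begin{theorem}[Sharp limit on the speed-up]
\label{thm:two}
Under Assumption~\ref{ass:grad}, for all values of the parameters,
\begin{equation}
   \boxed{~\E[\tBT] ~<~ 2\,\E[\tSZT].~}
\end{equation}
If $\mu\leq0$, then $\E[\tBT]\leq\E[\tSZT]$. If $\ell\to\infty$ with $2m\ell=c$ fixed,
then
\begin{equation}
\label{eq:tanh}
   \frac{\E[\tBT]}{\E[\tSZT]} ~\longrightarrow~ 1+\tanh c .
\end{equation}
In particular, the ratio has supremum $2$ and infimum $0$.
\end{theorem}

The proof is in Appendix~\ref{app:two}. Informally, a nonzero drift gives BT one easy
exit and one hard exit. SZT has two easy exits when $\mu>0$ and two hard exits when
$\mu<0$.

\subsection{Second repair: the sign acts on the entire increment}

\begin{assumption}[Reversed restoring force]
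\label{ass:rev}
The weight obeys
\begin{equation}
   dW_t ~=~ \sgn(W_t)\,(-\kappa W_t\,dt+\sigma\,dB_t),
\end{equation}
and $\tREV$ denotes its escape time.
\end{assumption}

The drift is now $-\kappa|w|$, so negative weights are pushed {\em away} from zero. This
may be the model that \cite{uhlmann} intended. It recovers the qualitative claim, but
if the restoring force is weight decay, it amounts to reversing the decay of negative
weights, which is not part of \eqref{eq:ste}.

\begin{theorem}[Logarithmic escape]
\label{thm:log}
Under Assumption~\ref{ass:rev}, for $\ell\geq1$,
\begin{equation}
   \boxed{~\ln\ell ~\leq~ \kappa\,\E[\tREV] ~\leq~ \ln\ell+4.~}
\end{equation}
Hence, with $\tBT$ as in Theorem~\ref{thm:main},
\begin{equation}
   \frac{\E[\tBT]}{\E[\tREV]} ~\sim~ \frac{\sqrt\pi\,e^{\ell^2}}{2\ell\ln\ell}
   \qquad(\ell\to\infty).
\end{equation}
The lower bound holds for every process $dW_t=b_t\,dt+\sigma\,dB_t$ with $W_0=0$ and
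progressively measurable drift satisfying $|b_t|\leq\kappa|W_t|$.
\end{theorem}

The proof is in Appendix~\ref{app:log}. By the last assertion, no rule for choosing the
sign of the restoring force achieves a mean of $O(1/\kappa)$ uniformly in $\ell$, even
if the rule uses the entire history of the weight.

\subsection{Gradient-estimator error: the other theorem}

Theorem~3.8 of \cite{uhlmann} asserts that, in the dead zone, the mean-squared error of
the SZT estimator relative to $g$ is at most $(w/\Delta)^2g^2$. This fails for the
target $g$, for the target $0$ given by the true Jacobian, and for any other target
common to $w$ and $-w$.

\begin{proposition}[Exact error of the signed estimator]
\label{prop:mse}
Let $0<w<\Delta$, $g\neq0$ and $\gamma\in\mathbb R$. The SZT estimator satisfies
\begin{equation}
   \frac{(\widehat g(w)-\gamma)^2+(\widehat g(-w)-\gamma)^2}{2}
      ~=~ g^2+\gamma^2 ~>~ \left(\frac{w}{\Delta}\right)^2g^2 .
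\end{equation}
For $\gamma=g$, the squared error is $0$ at $w$ and $4g^2$ at $-w$.
\end{proposition}

\begin{proof}
Substitute $\widehat g(\pm w)=\pm g$.
\end{proof}

For example, the $1$-Lipschitz loss $\mathcal L(q)=q$ has $g=1$. At the latent weight
$-\Delta/4$ the squared error is $4$, while the claimed bound is $1/16$.

\section{Discussion}
\label{sec:disc}

\subsection{Consequences for the convergence claims}

The iteration-complexity comparison in \cite[Cor.~3.15]{uhlmann} is derived from the two
theorems refuted above, so it is left without proof.

The renewal bound \cite[Lemma~3.13]{uhlmann} cannot replace them. For a symmetric
unimodal density $p$ and a step $0<s<\Delta$, it relies on
$\Phi_R/\Phi_F\geq p(0)/p(\Delta)$, where $\Phi_R=2\int_0^sp$ and
$\Phi_F=2\int_{\Delta-s}^{\Delta}p$. Unimodality gives $\Phi_R\leq2s\,p(0)$ and
$\Phi_F\geq2s\,p(\Delta)$, which is the opposite inequality. For
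$p(w)=\frac12e^{-|w|}$ the ratio is $e^{\Delta-s}$, strictly less than
$p(0)/p(\Delta)=e^{\Delta}$.

\subsection{What is unaffected}

SZT and BT still have identical forward passes, and both are deterministic. For a
symmetric weight density, splitting the zero state still adds $\Pr(|w|\leq\Delta)$ bits
of entropy. Whether some other backward rule can exploit that information is a separate
question.

\section{Conclusion}

The escape theorem for Signed-Zero Ternary cannot be proved as stated. The following
statements take its place:
\begin{itemize}
\item In the original model the two escape times have the same distribution
      (Theorem~\ref{thm:main}).
\item With a nonzero mean gradient, SZT gains less than a factor of $2$ and can lose an
      arbitrarily large factor (Theorem~\ref{thm:two}).
\item If the sign also reverses the restoring force, the gain is exponential and the
      mean escape time is $(\ln\ell+O(1))/\kappa$ (Theorem~\ref{thm:log}).
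\end{itemize}

\newpage
\appendix

\section{The Classical Exit Formula}

\begin{lemma}
\label{lem:exit}
Let $dX_t=b(X_t)\,dt+dB_t$ with $X_0=0$, where $b$ is bounded on $[-\ell,\ell]$ and
continuous except possibly at $0$. Define
\begin{equation*}
   V(x)=-2\int_0^xb,\qquad \psi(x)=\int_0^xe^{V},\qquad
   u(x)=2\int_0^x\!\!\int_0^ye^{V(y)-V(z)}\,dz\,dy .
\end{equation*}
Then the exit time $\theta$ from $(-\ell,\ell)$ satisfies
\begin{equation}
   \E[\theta] ~=~ P\,u(\ell)+(1-P)\,u(-\ell),\qquad
   P ~=~ \frac{|\psi(-\ell)|}{\psi(\ell)+|\psi(-\ell)|}.
\end{equation}
\end{lemma}

\begin{proof}
Away from $0$ we have $\frac12\psi''+b\psi'=0$ and $\frac12u''+bu'=1$. Both functions
have Lipschitz first derivatives on $[-\ell,\ell]$. It\^o's formula holds for such
functions, and $X$ spends zero Lebesgue time at $0$, by the It\^o--Tanaka and
occupation-time formulas \cite[Ch.~VI, \S1]{ry}. Therefore
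\begin{equation}
   \E[\psi(X_{t\wedge\theta})] ~=~ 0,\qquad
   \E[u(X_{t\wedge\theta})] ~=~ \E[t\wedge\theta].
\end{equation}
Since $u$ is bounded on $[-\ell,\ell]$, we get $\E[\theta]<\infty$. As $t\to\infty$, the
first identity gives $\Pr(X_\theta=\ell)=P$, and the second gives the formula.
\end{proof}

\section{Proof of Theorem~\ref{thm:two}}
\label{app:two}

\subsection{The two mean escape times}

The normalized drift is $b(x)=m\,h(x)-x$. Thus $V(x)=x^2-2mx$ for BT and
$V(x)=x^2-2m|x|$ for SZT. Put
\begin{equation*}
   S(m)=\int_0^\ell e^{x^2-2mx}\,dx,\qquad
   T(m)=2\int_0^\ell\!\!\int_0^y e^{y^2-z^2-2m(y-z)}\,dz\,dy .
\end{equation*}
Lemma~\ref{lem:exit} gives
\begin{equation}
\label{eq:means}
   \kappa\,\E[\tSZT]=T(m),\qquad
   \kappa\,\E[\tBT]=\frac{S(-m)\,T(m)+S(m)\,T(-m)}{S(m)+S(-m)} .
\end{equation}
The function $T$ is decreasing. For $m\leq0$ we therefore have $T(-m)\leq T(m)$, and so
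$\E[\tBT]\leq\E[\tSZT]$.

\subsection{The factor of two}

Let $m>0$. By \eqref{eq:means} it suffices to prove $S(m)T(-m)\leq S(-m)T(m)$, because
then
\begin{equation}
   \kappa\,\E[\tBT] ~\leq~ \frac{2\,S(-m)}{S(m)+S(-m)}\,T(m) ~<~ 2\,T(m).
\end{equation}
Multiplying out the integrals gives
\begin{equation}
   S(-m)T(m)-S(m)T(-m) ~=~ 4\int_0^\ell e^{-z^2}\iint_{R_z}F_z(x,y)\,dx\,dy\,dz,
\end{equation}
where $R_z=[0,\ell]\times[z,\ell]$ and
\begin{equation}
   F_z(x,y) ~=~ e^{x^2+y^2}\sinh\bigl(2m(x+z-y)\bigr).
\end{equation}
Fix $z$. The integrand is negative exactly on $N=\{(x,y)\in R_z: y>x+z\}$. The map
$(x,y)\mapsto(y,x+z)$ is injective, preserves area, and sends $N$ into $R_z$. For
$(x,y)\in N$,
\begin{equation}
   F_z(y,x+z) ~=~ e^{y^2+(x+z)^2}\sinh\bigl(2m(y-x)\bigr) ~\geq~ -F_z(x,y) ~>~ 0 .
\end{equation}
The image of $N$ is thus disjoint from $N$, and its contribution at least cancels that
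of $N$. Hence $\iint_{R_z}F_z\geq0$, as required.

\subsection{Sharpness}

Let $m=c/(2\ell)$, and let $Y$ have density $e^{y^2}/S(0)$ on $[0,\ell]$. For
$0<\varepsilon<1$ and $\ell\geq1$,
\begin{equation}
   \Pr\bigl(Y\leq(1-\varepsilon)\ell\bigr)
      ~\leq~ \ell\,e^{(1-\varepsilon)^2\ell^2-(\ell-1)^2},
\end{equation}
so $Y/\ell\to1$ in probability as $\ell\to\infty$. The variable
$J=2\int_0^Ye^{-z^2+cz/\ell}\,dz$ has integrand at most $e^{|c|}e^{-z^2}$. It is therefore
bounded and tends to $\sqrt\pi$ in probability. Bounded convergence gives
\begin{equation*}
   \frac{S(m)}{S(0)}=\E\bigl[e^{-cY/\ell}\bigr]\to e^{-c},\qquad
   \frac{T(m)}{S(0)}=\E\bigl[e^{-cY/\ell}J\bigr]\to\sqrt\pi\,e^{-c}.
\end{equation*}
Inserting these limits for $c$ and $-c$ into \eqref{eq:means} shows that the ratio tends
to $2e^c/(e^c+e^{-c})=1+\tanh c$, which is \eqref{eq:tanh}. \hfill$\square$

\section{Proof of Theorem~\ref{thm:log}}
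\label{app:log}

\subsection{Lower bound}

After normalization the drift has absolute value at most $|X_t|$. The function
$f(x)=\frac12\ln(1+2x^2)$ satisfies
\begin{equation}
   \tfrac12f''(x)+|xf'(x)| ~=~ \frac{1-2x^2}{(1+2x^2)^2}+\frac{2x^2}{1+2x^2} ~\leq~ 1 .
\end{equation}
It\^o's formula gives $\E[f(X_{t\wedge\theta})]\leq\E[\theta]$. If $\E[\theta]=\infty$
there is nothing to prove. Otherwise, letting $t\to\infty$ gives
$\E[\theta]\geq f(\ell)\geq\ln\ell$.

\subsection{Upper bound}

Apply Lemma~\ref{lem:exit} with $b(x)=-|x|$, so that $V(x)=x|x|$. From
$\int_0^\infty e^{-z^2}dz=\sqrt\pi/2$ we get $|\psi(-\ell)|\leq\sqrt\pi/2$ and
$u(\ell)\leq\sqrt\pi\,\psi(\ell)$. Hence $P\,u(\ell)\leq\pi/2$.

For the other endpoint, the substitution $y=z+r$ gives
\begin{align}
   u(-\ell) &~=~ 2\int_0^\ell\!\!\int_0^ye^{z^2-y^2}\,dz\,dy
       ~=~ 2\int_0^\ell e^{-r^2}\int_0^{\ell-r}e^{-2rz}\,dz\,dr \\
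     &~\leq~ \int_0^\infty e^{-r^2}\min\{2\ell,\,1/r\}\,dr
       ~\leq~ 1+\ln(2\ell)+\frac1{2e}.
\end{align}
In the last step we split the integral at $1/(2\ell)$ and $1$, and bound the integrand
on the three pieces by $2\ell$, $1/r$ and $re^{-r^2}$. Therefore
\begin{equation}
   \E[\theta] ~\leq~ \ln\ell+\frac\pi2+1+\ln2+\frac1{2e} ~<~ \ln\ell+4 .
\end{equation}
The asymptotic ratio now follows from Theorem~\ref{thm:main}. \hfill$\square$

\end{document}
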